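# When more samples hurt: condensation of the maximum entropy multiplier in sparse networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Karmakar and Lahiry test network models with the Lagrange multiplier $\hat\lambda_n$ obtained by maximizing the entropy of $n$ sampled graphs under a constraint on a motif count. For Erdős–Rényi graphs on $m$ vertices at the Poisson threshold, they prove consistency when the target value $\lambda^\circ$ is nonnegative. We ask whether the sample can be *too large* when $\lambda^\circ<0$.

It can, and we locate the transition exactly for every strictly balanced motif. The multiplier converges to $\max(\lambda^\circ,-\tau)$, where $\tau=\lim(\log m)^{\alpha}/(\kappa(\log n)^{\alpha-1})$. Here $\alpha$ is the fractional independence number of the motif and $\kappa$ is an extremal constant, which we compute for regular motifs and stars. For triangles, consistency is lost at $\log n=9(\log m)^3/(2|\lambda^\circ|^2)$, and the $\sqrt n$ rate is lost at a quarter of this value. For motifs on at least five vertices we also obtain limit laws beyond both thresholds. For most sample sizes the multiplier remains asymptotically normal, but its centre moves along a staircase as $n$ grows. At the jumps of the staircase for stars, the limit is the logarithm of a compound Poisson variable.

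## 1 Introduction

### 1.1 Testing based on maximum entropy

Suppose that we observe $n$ independent graphs on $m$ vertices and wish to test whether a motif $H$ has expected count $h_0$. The proposal of [15] is to give the graphs the weights of largest entropy under which the average count is $h_0$, and to use the Lagrange multiplier $\hat\lambda_n$ as the test statistic. In the sparse regime the count is asymptotically Poisson with some mean $\mu$. The multiplier of the Poisson law is $\lambda^\circ=\log(\mu/h_0)$, a number that identifies the edge probability.

The sparse theory of [15] assumes $\lambda^\circ\ge0$. As explained in [15, Section 3.5.2], for negative $\lambda$ the expected estimating function diverges with $m$, and the behaviour of the multiplier is left undetermined there.

When $\lambda^\circ<0$ the two limits do not commute. Letting $m\to\infty$ first gives $\lambda^\circ$. Letting $n\to\infty$ first gives $0$, whatever the edge probability. This leads to our question.

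> *How many sampled graphs can the multiplier tolerate, and what does it estimate once there are too many?*

The question also concerns simulation. Indeed, $-\hat\lambda_n$ is the Monte Carlo maximum likelihood estimate [14] of the coefficient of $H$ in an exponential random graph model, computed from Erdős–Rényi draws with observed count $h_0$.

### 1.2 Upper tails and extremal counts

The answer depends on rare graphs in which many copies of $H$ overlap. Ganguly, Hiesmayr and Nam [13] determined where the Poisson tail of the triangle count ends; see also [8], and [5] for regular motifs. Our separation of isolated from overlapping copies follows [13].

For counts with diverging mean, the upper tail is studied in [1, 4, 9, 16]. The exponent $\alpha/(\alpha-1)$ in our thresholds appears in [4] as the boundary of a Poisson regime for strictly balanced motifs. Costs that credit a subgraph for its vertices appear in [9, 13].

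Alon [2] showed that the largest number of copies of $H$ in a graph with $u$ edges has order $u^\alpha$. Kuang, Sun, Wang and Zeng [18] recently proved that a leading constant exists, using vertex classes on three scales. We need the analogue for a cost that credits vertices, and we prove it with the same three scales. None of these works concerns the multiplier.

### 1.3 Connection to sums of random exponentials

Sums of random exponentials typically have two critical points, one for the law of large numbers and one for the central limit theorem. Under regularity assumptions on the tail, stable laws appear once the central limit theorem fails [6, 11]. In that theory it is *small* samples that fail. Here large samples fail, and the limit laws that we find are different.

It is known that an infinite moment generating function can defeat exponential tilting [20], and that an entropy projection can lose part of its constraint [10]. In physics, Burda, Jurkiewicz and Krzywicki [7] argued that sparse graphs with a reward for triangles have a metastable homogeneous phase. Our results say for how long independent sampling sees only such a phase.

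**Our Contributions:**

*Consistency:* For every strictly balanced motif we find the limit of $\hat\lambda_n$ under arbitrary joint growth of $m$ and $n$. We also describe how the weights condense when consistency fails.

*Sharp rates:* We find the threshold for $\sqrt n$ fluctuations and the exact fluctuation exponent beyond it.

*Limit laws:* For all but six motifs we prove asymptotic normality around a staircase. For stars we identify the non-Gaussian limit at its jumps.

*Tests:* The goodness-of-fit test keeps its power when $\lambda^\circ<0$. The two sample test, used outside the range assumed in [15], can have a type I error tending to one. A small change of statistic repairs it.

### 1.4 Outline of the paper

Section 2 sets up the problem. Section 3 states the results, and Section 4 discusses their scope. The theorems are proved in the appendices.

### 1.5 Notations

A graph $F$ has $v(F)$ vertices and $e(F)$ edges, and $N(F)$ is its number of unlabelled copies of $H$. The motif $H$ has $v\ge3$ vertices and $q$ edges. It is *strictly balanced*: $e(J)/v(J)<q/v$ for every proper subgraph $J$ with at least one vertex. In particular, $H$ is connected.

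The fractional independence number $\alpha$ is the maximum of $\sum_i a_i$ over $a\in[0,1]^{V(H)}$ with $a_i+a_j\le1$ on every edge. Thus $\alpha\ge v/2>1$.

Limits are taken along any sequence of pairs $(m,n)$ with $m,n\to\infty$. We write "w.h.p." for "with probability tending to one". Implied constants do not depend on $m$ or $n$. The symbol $Z_\mu$ denotes a Poisson variable of mean $\mu$.

## 2 Background

### 2.1 The multiplier in the sparse regime

Fix $c>0$ and put
$$p=(c/m)^{v/q},\qquad \mu=c^v/|\mathrm{Aut}(H)|.$$
Let $G,G_1,\dots,G_n$ be independent copies of $G(m,p)$, and let $X=N(G)$ and $X_i=N(G_i)$. The maximum entropy weights subject to $\sum_i w_iX_i=h_0$ are $\hat w_i\propto e^{-\hat\lambda_nX_i}$, where $\hat\lambda_n$ solves
$$\sum_{i=1}^n(X_i-h_0)e^{-\lambda(X_i-h_0)}=0. \tag{2.1}$$
The root exists and is unique when the sample has values on both sides of $h_0$, which holds w.h.p. Throughout, we assume
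$$h_0>\mu,\qquad \theta_0:=-\lambda^\circ=\log(h_0/\mu)>0.$$

### 2.2 Clusters and their cost

A copy of $H$ in a graph is *isolated* if it shares no vertex with another copy. A *cluster* is a nonempty union of copies of $H$ that has no isolated copy. It need not be connected. The *cost* of a graph $F$ is
$$\gamma(F)=\frac vq\,e(F)-v(F)\in\frac1q\mathbb Z.$$
The expected number of copies of a fixed graph $F$ in $G$ is asymptotic to
$$\pi_F=\frac{m^{v(F)}p^{e(F)}}{|\mathrm{Aut}(F)|}=\frac{c^{ve(F)/q}}{|\mathrm{Aut}(F)|}\,m^{-\gamma(F)}.$$
With $F$ ranging over clusters, define
$$M(u)=\max\{N(F):\gamma(F)\le u\},\qquad \Phi(y)=\min\{\gamma(F):N(F)\ge y\}.$$

Let $\mathcal C(G)$ be the union of the non-isolated copies in $G$. It is a cluster or is empty. Write $X=Y+Z$, where $Y=N(\mathcal C(G))$ and $Z$ counts the isolated copies. Define $Y_i$ and $Z_i$ likewise for $G_i$.

### 2.3 Results used from the literature

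**(F1)** The count $X$ converges to $Z_\mu$ in distribution, and its moments converge [17, Theorem 3.19 and its proof].

**(F2)** The number $\alpha$ equals the least weight of a fractional edge cover of $H$. Some optimal cover is supported on vertex-disjoint stars, with weight $1$ on each edge, and odd cycles, with weight $1/2$ on each edge; see [3].

**(F3)** (Finner [12].) Let $f_1,\dots,f_l\ge0$ be functions of subsets of a family of finite-valued variables. If each variable belongs to exactly $\Delta$ of these subsets, then $\sum\prod_jf_j\le\prod_j\|f_j\|_\Delta$, with norms taken in counting measure.

**(F4)** (Kolmogorov–Rogozin [19].) Put $Q(\xi,L)=\sup_a\mathbb P(a\le\xi\le a+L)$. There is an absolute constant $C$ such that, for i.i.d. $\xi_i$,
$$Q(\xi_1+\dots+\xi_n,L)\le C\,[n(1-Q(\xi_1,L))]^{-1/2}.$$

## 3 Main Results

### 3.1 Generalities

The thresholds involve one constant.

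**Theorem 3.1.** *The limit $\kappa=\lim_{u\to\infty}M(u)/u^\alpha$ exists and lies in $(0,\infty)$. If $H$ is $\Delta$-regular, then $\alpha=v/2$ and $\kappa=\Delta^{v/2}/|\mathrm{Aut}(H)|$. If $H=K_{1,q}$, then $\alpha=q$ and $\kappa=q^q/q!$.*

It follows that $\Phi(y)\sim(y/\kappa)^{1/\alpha}$. Define
$$x_n=\frac{\log n}{\log m},\qquad \tau_n=\frac{\log n}{\kappa x_n^\alpha}=\frac{(\log m)^\alpha}{\kappa(\log n)^{\alpha-1}}.$$
Passing to a subsequence, we assume that $\tau_n\to\tau\in[0,\infty]$. Larger samples have smaller $\tau$. The results below give three phases.

| Range | Limit of $\hat\lambda_n$ | Size of fluctuations |
|---|---|---|
| $\tau>2\theta_0$ | $\lambda^\circ$ | $n^{-1/2}$ |
| $\theta_0<\tau\le2\theta_0$ | $\lambda^\circ$ | $n^{-(1-\theta_0/\tau)+o(1)}$ |
| $0<\tau\le\theta_0$ | $-\tau$ | $n^{-o(1)}$ |

### 3.2 Consistency of the Lagrange multiplier

**Theorem 3.2.** *For every $\tau\in[0,\infty]$,*
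$$\hat\lambda_n\xrightarrow{P}\max(\lambda^\circ,-\tau)\qquad\text{and}\qquad \sqrt n\,\hat\lambda_n\xrightarrow{P}-\infty.$$
*If $\log n\le m^{o(1)}$, then moreover $\hat\lambda_n/\max(\lambda^\circ,-\tau_n)\xrightarrow{P}1$.*

Thus $\hat\lambda_n$ is consistent for $\lambda^\circ$ if and only if
$$\log n\le(1+o(1))\,(\kappa\theta_0)^{-1/(\alpha-1)}(\log m)^{\alpha/(\alpha-1)}.$$
Beyond this point, its limit does not depend on $c$ or $h_0$. For triangles $\kappa=\sqrt2/3$, so $\log n\sim a(\log m)^3$ gives the limit $\max(\lambda^\circ,-3/\sqrt{2a})$.

When consistency fails, a set of graphs of vanishing total weight supplies a fixed part of the constraint.

**Theorem 3.3.** *Let $0<\tau<\theta_0$ and $\varepsilon\in(0,1)$. Let $I_n$ be the set of $i$ with $1-\varepsilon<\tau_nY_i/\log n\le1+\varepsilon$. Then, for each integer $z\ge0$,*
$$\sum_{i:X_i=z}\hat w_i\xrightarrow{P}\mathbb P(Z_{\mu e^\tau}=z),\qquad \sum_{i\in I_n}\hat w_i\xrightarrow{P}0,\qquad \sum_{i\in I_n}\hat w_iX_i\xrightarrow{P}h_0-\mu e^\tau>0.$$

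### 3.3 Sharp rates

With $\xi=Z_{h_0e^\lambda}-h_0$, let $\sigma^2(\lambda)=\mathbb E[\xi^2e^{-2\lambda\xi}]/\mathbb E[\xi^2e^{-\lambda\xi}]^2$. This is the asymptotic variance found in [15].

**Theorem 3.4.** *(a) If $\tau>2\theta_0$, there are deterministic $\lambda_n\to\lambda^\circ$ such that*
$$\sqrt n(\hat\lambda_n-\lambda_n)\xrightarrow{d}\mathcal N(0,\sigma^2(\lambda^\circ)).$$

*(b) Let $0<\tau\le2\theta_0$ and $r=\max(0,1-\theta_0/\tau)$. There are deterministic $\lambda_n$ such that, for every $\delta>0$,*
$$\mathbb P(|\hat\lambda_n-\lambda_n|\le n^{-r+\delta})\to1,\qquad \sup_{a\in\mathbb R}\mathbb P(|\hat\lambda_n-a|\le n^{-r-\delta})\to0.$$

In particular, no deterministic bias correction restores the $\sqrt n$ rate when $0<\tau<2\theta_0$.

### 3.4 Limit laws beyond the thresholds

For $b\ge0$, let $\lambda_{m,b}$ be the root of $\mathbb E[(X-h_0)e^{-\lambda(X-h_0)};Y\le b]=0$. Put
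$$\sigma_{m,b}^2=\frac{\mathbb E[(X-h_0)^2e^{-2\lambda_{m,b}(X-h_0)};Y\le b]}{\mathbb E[(X-h_0)^2e^{-\lambda_{m,b}(X-h_0)};Y\le b]^2}.$$
The next theorem assumes $\alpha>2$, which holds whenever $v\ge5$.

**Theorem 3.5.** *Let $\alpha>2$, $0<\tau<\infty$ and $\varepsilon>0$. Suppose that integers $j=j_n$ satisfy*
$$m^{(j+\varepsilon)/q}\le n\le m^{(j+1-\varepsilon)/q},$$
*and put $b=M(j/q)$. Then*
$$\sqrt n\,(\hat\lambda_n-\lambda_{m,b})/\sigma_{m,b}\xrightarrow{d}\mathcal N(0,1).$$
*If $\tau<\theta_0$, then moreover*
$$\hat\lambda_n=-\log m\cdot\min\Big\{\frac{\gamma(F)}{N(F)}:F\text{ a cluster},\ \gamma(F)\le\frac jq\Big\}+o_P(1/j). \tag{3.1}$$

Neither $\lambda_{m,b}$ nor $\sigma_{m,b}$ changes while $n$ stays in one window. Within that window, $\hat\lambda_n$ therefore behaves like an ordinary Gaussian estimator whose error falls as $n^{-1/2}$. Its centre and variance can jump when $n$ passes a power of $m^{1/q}$. The average jump in (3.1) has order $1/j$, so the error term is small enough to resolve the staircase.

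The restriction to the interior of the windows cannot be dropped.

**Theorem 3.6.** *Let $H=K_{1,q}$ with $q\ge3$, and let $0<\tau<\theta_0$. Suppose that integers $k=k_n$ satisfy $nm^{k+1}p^k/k!\to\nu\in(0,\infty)$, and put $b=\binom kq$. Then*
$$\frac nb\,e^{b\hat\lambda_n}\xrightarrow{d}\frac{e^{-\mu(e^\tau-1)}}{h_0-\mu e^\tau}\sum_{i=1}^{R}e^{\tau\xi_i},$$
*where $R\sim\mathrm{Poisson}(\nu)$ and $\xi_1,\xi_2,\ldots\sim\mathrm{Poisson}(\mu)$ are independent.*

### 3.5 Goodness-of-fit and two sample tests

Fix a level $\beta$, and let $z_{\beta/2}$ be the upper $\beta/2$ normal quantile. The two-sided form of the goodness-of-fit test of [15] rejects $\mu=h_0$ when $|\hat\lambda_n|>z_{\beta/2}/\sqrt{nh_0}$. For two independent samples of size $n$, the two sample test of [15] rejects when
$$|\hat\lambda_n-\hat\lambda_n'|>z_{\beta/2}\sqrt{2/n}\ \sigma\big((\hat\lambda_n+\hat\lambda_n')/2\big). \tag{3.2}$$
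That test assumes a known lower bound on $c$, which ensures $h_0<\mu$. The next result describes what happens when this bound is wrong.

**Corollary 3.1.** *Let $\mu<h_0$.*

*(a) The two-sided goodness-of-fit test has power tending to one, however $m$ and $n$ grow.*

*(b) If the two samples have the same $m$ and $c$, the probability of (3.2) tends to $\beta$ when $\tau>2\theta_0$, and to $1$ when $0<\tau<2\theta_0$.*

*(c) If the multipliers in (b) are computed from the isolated counts $Z_i$, this probability tends to $\beta$, however $m$ and $n$ grow.*

*Proof.* Part (a) follows from $\sqrt n\hat\lambda_n\to-\infty$.

The function $\sigma$ is continuous, so the first claim of (b) follows from Theorem 3.4(a), with the centerings cancelling. For the second claim, the right side of (3.2) is $O_P(n^{-1/2})$ by Theorem 3.2. Condition on $\hat\lambda_n'$ and apply Theorem 3.4(b) with $r+\delta<1/2$.

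For (c), the conclusion of Theorem 3.4(a) holds for the $Z_i$ with no condition on $\tau$, as noted in its proof. ∎

### 3.6 A few key technical ingredients

**Lemma 3.1.** *Let $F$ be a cluster.*

*(a) Every subgraph $Q\subseteq F$ has $\gamma(Q)\le\gamma(F)$.*

*(b) We have $\gamma(F)\ge1/q$ and $e(F)\le2q^2\gamma(F)$.*

*(c) If $0<u\le\gamma(F)$, then $F$ contains a cluster with cost in $[u,u+v)$.*

**Lemma 3.2.** *Let $1\le L_m\le m^{o(1)}$. There is $K=K(H,c)$ such that the following hold for large $m$.*

*(a) Uniformly over graphs $F$ that are empty or are clusters with $e(F)\le L_m$, we have $\mathbb P(\mathcal C(G)\cong F)=(1+o(1))\pi_F$, where $\pi_\emptyset=1$. Conditionally on this event, $Z=z$ has probability at most $2\mu^z/z!$ for all $z$, and probability $\mathbb P(Z_\mu=z)+o(1)$ for each fixed $z$.*

*(b) For $u\ge1/q$, we have $\mathbb P(\gamma(\mathcal C(G))\ge u)\le m^{-u}e^{Ku\log(u+2)}$.*

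*(c) For $1\le y\le L_m$,*
$$|\log\mathbb P(Y\ge y)+\Phi(y)\log m|\le K\Phi(y)\log(\Phi(y)+2).$$

## 4 Discussion

Theorems 3.1–3.4 cover every strictly balanced motif with at least three vertices. Theorem 3.5 omits exactly six: the paths on three and four vertices, $K_3$, $C_4$, $K_4$ minus an edge, and $K_4$. For these, the error in Lemma 3.2(c) exceeds $\log m$ on the critical scale. A finer enumeration of nearly extremal clusters would be needed, and we have not carried it out. We also make no claim about fluctuations when $\tau=0$.

We do not know a closed form for $\kappa$ in general. Stars show that it is not simply the constant of [18] multiplied by $(q/v)^\alpha$. For motifs that are balanced but not strictly balanced, some clusters have zero cost, and the phase diagram may be quite different.

## Appendix A. Proof Outline

A cluster of cost $u$ appears with probability about $m^{-u}$. The sample therefore contains clusters of cost up to $x_n$, and its largest count is about $t_n=\kappa x_n^\alpha$. Under the tilt $e^{\theta X}$, one such graph outweighs the typical part of the sample once $\theta t_n>\log n$, that is, once $\theta>\tau_n$. It dominates the variance once $2\theta>\tau_n$. The staircase arises because costs lie in $\frac1q\mathbb Z$.

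Appendix B derives Theorems 3.2–3.6 from Theorem 3.1, Lemma 3.2 and a counting lemma for stars. Appendix C proves Theorem 3.1 and that counting lemma, using Lemma 3.1. Appendix D proves Lemmas 3.1 and 3.2.

## Appendix B. Proofs of the main Theorems

Put $\hat\theta_n=-\hat\lambda_n$ and $\psi_\theta(x)=(x-h_0)e^{\theta(x-h_0)}$. Let
$$\Psi_n(\theta)=\frac1n\sum_i\psi_\theta(X_i),\qquad \Psi(\theta)=\mathbb E\psi_\theta(Z_\mu)=(\mu e^\theta-h_0)e^{\mu(e^\theta-1)-\theta h_0}.$$
These functions increase in $\theta$, and $\hat\theta_n\le\theta$ exactly when $\Psi_n(\theta)\ge0$. Also, $\psi_\theta(x)\ge-h_0$ for $\theta,x\ge0$.

A cluster with $y$ copies has at most $qy$ edges. Hence the conditional statements of Lemma 3.2(a) also hold given $Y=y\le m^{o(1)}$. For fixed $\ell\ge0$ and bounded $\theta$, this gives, uniformly over such $y$,
$$\mathbb E[|X-h_0|^\ell e^{\theta X}\mid Y=y]\asymp\mathbb E[(1+X)^\ell e^{\theta X}\mid Y=y]\asymp(1+y)^\ell e^{\theta y}. \tag{B.1}$$
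The lower bounds come from the event $Z=\lceil h_0\rceil+1$.

Lemma 3.2(a) also gives $\mathbb P(Y=0)\to1$. By dominated convergence, tilted moments of $X$ restricted to $\{Y=0\}$ converge to their Poisson values, uniformly for bounded $\theta$. Chebyshev's inequality and monotonicity in $\theta$ then yield, uniformly for bounded $\theta$,
$$\frac1n\sum_{i:Y_i=0}\psi_\theta(X_i)\xrightarrow{P}\Psi(\theta),\qquad \frac1n\sum_{i:Y_i=0}e^{\theta X_i}\xrightarrow{P}e^{\mu(e^\theta-1)}. \tag{B.2}$$

Set $t_n=\max\{\kappa x_n^\alpha,\log\min(m,n)\}$. If $\tau<\infty$, then $x_n\to\infty$ and $t_n=\log n/\tau_n$ eventually. The hypothesis of the next lemma is automatic when $\tau>0$.

**Lemma B.1.** *Assume $\log n\le m^{o(1)}$, and fix $s>0$.*

*(a) If $s>1$, then $n\mathbb P(Y>st_n)\to0$. If $\tau<\infty$, then $\mathbb P(Y\ge st_n)=n^{-s^{1/\alpha}+o(1)}$ for any $s>0$.*

*(b) If $\theta_n\ge0$ is bounded and $\limsup s^{1-1/\alpha}\theta_n/\tau_n<1$, then for every fixed $\ell\geq 0$,*
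$$\mathbb E[(1+X)^\ell e^{\theta_nX};0<Y\le st_n]\to0.$$

*Proof.* Lemma 3.2(c) gives $\mathbb P(Y\ge y)=m^{-(1+o(1))\Phi(y)}$ uniformly for $1\le y\le st_n$. Part (a) follows from $\Phi(y)\sim(y/\kappa)^{1/\alpha}$.

For (b), recall that $\log m=\kappa\tau_nx_n^{\alpha-1}$. Whichever term attains the maximum defining $t_n$, there is $\varepsilon>0$ such that eventually
$$\theta_ny\le(1-3\varepsilon)(y/\kappa)^{1/\alpha}\log m\qquad(1\le y\le st_n).$$
Hence $\theta_ny\le(1-2\varepsilon)\Phi(y)\log m$ for $y_0\le y\le st_n$, with $y_0$ fixed. This also holds for $y<y_0$ and large $m$, since $\Phi\ge1/q$. By (B.1), the expectation is $O\big(\sum_{y\ge1}(1+y)^\ell m^{-\varepsilon\Phi(y)}\big)$, which tends to zero by dominated convergence. ∎

**Proof of Theorem 3.2.** Fix $\varepsilon\in(0,1)$.

*Step 1.* Only $o_P(n)$ graphs have $Y_i>0$, and each contributes at least $-h_0$. By (B.2), $\Psi_n(\theta_0+\varepsilon)\ge\Psi(\theta_0+\varepsilon)-o_P(1)$. So $\hat\theta_n\le\theta_0+\varepsilon$ w.h.p.

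*Step 2.* Let $\theta_n$ be bounded, with $\theta_n\ge m^{-o(1)}$ and $\theta_n\ge(1+\varepsilon)^2\tau_n$. We show that $\hat\theta_n\le\theta_n$ w.h.p.

Define $u$ by $\kappa\theta_nu^{\alpha-1}=(1+\varepsilon)\log m$, and put $y=\kappa u^\alpha$. Then $u\to\infty$, $u\le m^{o(1)}$ and $(u/x_n)^{\alpha-1}\le1/(1+\varepsilon)$. Lemma 3.2(c) gives $\mathbb P(Y\ge y)=m^{-(1+o(1))u}$, so $n\mathbb P(Y\ge y)\to\infty$. W.h.p. the observed frequency of $\{Y\ge y\}$ is at least half its probability. Since $\theta_ny=(1+\varepsilon)u\log m$, w.h.p.
$$\Psi_n(\theta_n)\ge m^{(\varepsilon-o(1))u}-h_0>0.$$

*Step 3.* Suppose that $\log n\le m^{o(1)}$. Put $\theta_n=(1-\varepsilon)\min(\theta_0,\tau_n)$ and choose $s\in(1,1/(1-\varepsilon))$. By Lemma B.1, w.h.p. no $Y_i$ exceeds $st_n$, and the graphs with $0<Y_i\le st_n$ contribute $o_P(1)$ to $\Psi_n(\theta_n)$. Therefore
$$\Psi_n(\theta_n)\le\Psi((1-\varepsilon)\theta_0)+o_P(1),$$
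and $\hat\theta_n>\theta_n$ w.h.p.

Combine this with Step 1 and, if $\tau<\infty$, with Step 2 applied to $(1+\varepsilon)^2\tau_n$. This proves the ratio statement, and hence the limit for $\tau>0$.

*Step 4.* Now let $n$ be arbitrary. By (F1), $\mathbb EX^4$ is bounded, so $\max_iX_i\le n^{1/3}$ w.h.p. For fixed $a>0$, it follows that $e^{a(X_i-h_0)/\sqrt n}=1+o_P(1)$ uniformly in $i$. Thus $\Psi_n(a/\sqrt n)\xrightarrow{P}\mu-h_0<0$, which proves $\sqrt n\hat\theta_n\to\infty$. If $\tau=0$, Step 2 with $\theta_n=\varepsilon$ now gives $0<\hat\theta_n\le\varepsilon$ w.h.p. ∎

**Proof of Theorem 3.3.** Choose $\theta'>\tau$ with $(1-\varepsilon)^{1-1/\alpha}\theta'<\tau$. Since $\hat\theta_n\le\theta'$ w.h.p., Lemma B.1 gives
$$\frac1n\sum_{i\notin I_n,\,Y_i>0}(1+X_i)e^{\hat\theta_nX_i}\xrightarrow{P}0.$$
Put $B=e^{\mu(e^\tau-1)}$. By (2.1), (B.2) and $\hat\theta_n\to\tau$,
$$\frac1n\sum_{i\in I_n}(X_i-h_0)e^{\hat\theta_nX_i}\xrightarrow{P}(h_0-\mu e^\tau)B.$$
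On $I_n$ we have $X_i>(1-\varepsilon)t_n\to\infty$. Hence $\frac1n\sum_{i\in I_n}e^{\hat\theta_nX_i}\to0$, and the normalizer $\frac1n\sum_ie^{\hat\theta_nX_i}$ tends to $B$. This gives the last two claims. The total weight on $X_i=z$ tends to $\mathbb P(Z_\mu=z)e^{\tau z}/B=\mathbb P(Z_{\mu e^\tau}=z)$. ∎

For the fluctuation results, take $0\le b\le m^{o(1)}$ and write $\bar\theta=-\lambda_{m,b}$. Define
$$\bar\Psi(\theta)=\mathbb E[\psi_\theta(X);Y\le b],\qquad A_\ell(\theta)=\mathbb E[|X-h_0|^\ell e^{\theta(X-h_0)};Y\le b].$$
We have $\bar\Psi(0)\le\mu-h_0+o(1)$ and $\bar\Psi(\theta_0+1)\ge\Psi(\theta_0+1)-o(1)$. So $0<\bar\theta<\theta_0+1$ eventually. Also, $\bar\Psi'=A_2$. Put
$$s_n^2=\frac{\sigma_{m,b}^2}{n}=\frac{A_2(2\bar\theta)}{nA_2(\bar\theta)^2}.$$

**Lemma B.2.** *Suppose that $n\mathbb P(Y>b)\to0$, that $(1+b)s_n\to0$, and that for some $\delta>0$,*
$$A_{2+\delta}((2+\delta)\bar\theta)=o\big(n^{\delta/2}A_2(2\bar\theta)^{1+\delta/2}\big). \tag{B.3}$$
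*Then $(\hat\theta_n-\bar\theta)/s_n\xrightarrow{d}\mathcal N(0,1)$.*

*Proof.* By (B.1), $|A_\ell'|\le A_{\ell+1}=O(1+b)A_\ell$. Moving the argument of $A_\ell$ by $O(s_n)$ therefore changes its value by a factor $1+o(1)$.

Fix $z\in\mathbb R$, and put $\xi_i=\psi_{\bar\theta+zs_n}(X_i)\mathbf 1\{Y_i\le b\}$. Then
$$\mathbb E\xi_i=(z+o(1))\sqrt{A_2(2\bar\theta)/n},\qquad \operatorname{Var}\xi_i\sim A_2(2\bar\theta),$$
and (B.3) gives Lyapunov's condition. Consequently
$$\mathbb P(\hat\theta_n\le\bar\theta+zs_n)=\mathbb P\Big(\sum_i\xi_i\ge0\Big)+o(1)\to\mathbb P(\mathcal N(0,1)\le z).\qquad∎$$

**Proof of Theorem 3.4.** *(a)* Choose $s>1$ and $\delta>0$ with $(2+\delta)s\theta_0<\tau$, and take $b=st_n$. By Lemma B.1(b), $\bar\Psi\to\Psi$ near $\theta_0$, so $\bar\theta\to\theta_0$. By the same lemma, $A_2(\bar\theta)$, $A_2(2\bar\theta)$ and $A_{2+\delta}((2+\delta)\bar\theta)$ converge to their Poisson values. Thus $\sqrt n\,s_n\to\sigma(\lambda^\circ)$. Since $b=O((\log n)^\alpha)$, Lemma B.2 applies.

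A first moment bound gives $\mathbb P(Z\ge z)\le\mu^z/z!$, and $Z$ has the Poisson limit. So the same proof, with $(X,Y)$ replaced by $(Z,0)$ and with $b=0$, works for the isolated counts for every $\tau$.

*(b), upper bound.* For $\tau\le\theta_0$ this follows from Theorem 3.2. Otherwise, choose $s>1$ with $s\theta_0<\tau$ and take $b=st_n$. Again $\bar\theta\to\theta_0$, and Lemma B.1(b) gives $A_2(\tau/s)=O(1)$. Since $2\bar\theta>\tau/s$ eventually, (B.1) yields
$$A_2(2\bar\theta)=O\big(e^{(2\bar\theta-\tau/s)b}\big)A_2(\tau/s)\le n^{2s\theta_0/\tau-1+o(1)}.$$
W.h.p. all $Y_i\le b$, so Chebyshev's inequality gives $\Psi_n(\bar\theta)=O_P(n^{s\theta_0/\tau-1+o(1)})$. The graphs with $X_i=0$ keep $\Psi_n'$ above a positive constant on $[0,\theta_0+1]$ w.h.p. The same bound therefore holds for $\hat\theta_n-\bar\theta$.

Finally, let $\lambda_n$ be a median of $\hat\lambda_n$. The bound then holds around $\lambda_n$ for every such $s$, and we take $s$ close to $1$.

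*(b), lower bound.* Put $\theta_*=\min(\theta_0,\tau)$, so that $r=1-\theta_*/\tau$, and let $\varepsilon_n=n^{-r-\delta}$. By Theorem 3.2, it suffices to show that $\mathbb P(|\hat\theta_n-a_n|\le\varepsilon_n)\to0$ for every deterministic sequence $a_n\to\theta_*$.

By Lemma B.1(a) and the tail bound on $Z$, w.h.p. $\max_i|X_i-h_0|\le(\log n)^2$. At $\hat\theta_n>0$ the positive and negative terms of $\Psi_n$ balance, so $\sum_i|\psi_{\hat\theta_n}(X_i)|\le2nh_0$. If also $|\hat\theta_n-a_n|\le\varepsilon_n$, then
$$\Big|\sum_i\psi_{a_n}(X_i)\Big|\le2nh_0\big(e^{\varepsilon_n(\log n)^2}-1\big)=:\Lambda_n=n^{\theta_*/\tau-\delta+o(1)}. \tag{B.4}$$

Choose $s\in(0,1)$ with $s\theta_*/\tau>\theta_*/\tau-\delta$. The variable $\psi_{a_n}(X)$ is negative with probability bounded away from zero. It exceeds $2\Lambda_n$ on $\{Y\ge st_n\}$, an event of probability $n^{-s^{1/\alpha}+o(1)}$. Hence $n(1-Q(\psi_{a_n}(X),2\Lambda_n))\to\infty$. By (F4), the probability of (B.4) tends to zero. ∎

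**Proof of Theorem 3.5.** Here $x_n\asymp(\log m)^{1/(\alpha-1)}$. Since $\alpha>2$, we have $x_n\log x_n=o(\log m)$. Lemma 3.2(c) becomes
$$\mathbb P(Y\ge y)=m^{-\Phi(y)+o(1)}\quad\text{uniformly for }1\le y\le2t_n. \tag{B.5}$$
Now $b\sim t_n$, $\Phi(b)\le j/q$ and $\Phi(b+1)\ge(j+1)/q$. Therefore
$$n\mathbb P(Y>b)\to0,\qquad \nu_n:=n\mathbb P(Y=b)\to\infty. \tag{B.6}$$
By (B.1),
$$A_2(2\bar\theta)=O(e^{\bar\theta b})A_2(\bar\theta),\qquad nA_2(\bar\theta)=\Omega(\nu_nb^2e^{\bar\theta b}),$$
so $bs_n=O(\nu_n^{-1/2})$. Likewise,
$$A_3(3\bar\theta)=O(be^{\bar\theta b})A_2(2\bar\theta),\qquad nA_2(2\bar\theta)=\Omega(\nu_nb^2e^{2\bar\theta b}),$$
which gives (B.3) with $\delta=1$. Lemma B.2 proves asymptotic normality.

Now let $\tau<\theta_0$. By the definition of $\Phi$, the main term of (3.1) is $-\vartheta$, where
$$\vartheta=\log m\cdot\min_{1\le y\le b}\Phi(y)/y.$$
As $\Phi(y)\sim(y/\kappa)^{1/\alpha}$, the minimum is attained at some $y^*\sim t_n$, and $\vartheta\to\tau$. Fix $\delta>0$, and note that $t_n/x_n=\log m/\tau_n$.

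At $\theta=\vartheta+\delta/x_n$, (B.5) and (B.6) give
$$e^{\theta y^*}\mathbb P(y^*\le Y\le b)\ge m^{\delta/\tau-o(1)},$$
so $\bar\Psi(\theta)\to\infty$.

At $\theta=\vartheta-\delta/x_n$, the range $0<Y\le t_n/2$ contributes $o(1)$ to $\bar\Psi(\theta)$ by Lemma B.1(b). Each of the $m^{o(1)}$ values $y\in(t_n/2,b]$ contributes at most $m^{-\delta/(2\tau)+o(1)}$, by (B.1) and (B.5). So $\bar\Psi(\theta)\to\Psi(\tau)<0$.

Thus $\bar\theta=\vartheta+o(1/j)$. Since $s_n=o(1/b)=o(1/j)$, (3.1) follows. ∎

**Proof of Theorem 3.6.** Put $u=\gamma(K_{1,k})=k/q-1$. The hypothesis says that $n\pi_{K_{1,k}}\to\nu$. Since $\pi_{K_{1,k}}=O(m^{-u})$, we get $k=O(x_n)$, and so $k\log k=o(\log m)$. Hence $n=m^{u+o(1)}$ and $b\sim t_n$. Estimate (B.5) again applies.

Fix $\zeta>0$ and define $\theta$ by $e^{\theta b}=\zeta n/b$. Then $\theta b=(u+o(1))\log m$ and $\theta\to\tau$. By Lemma 3.2(b), w.h.p. no $\mathcal C(G_i)$ has cost above $u$. By Lemma C.1 below, every graph with $Y_i>(1-1/k)b$ then has $\mathcal C(G_i)\cong K_{1,k}$. We split $\frac1n\sum_i(X_i-h_0)e^{\theta X_i}$ into three parts.

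First, by (B.2), the graphs with $Y_i=0$ contribute $-a+o_P(1)$, where $a=(h_0-\mu e^\tau)e^{\mu(e^\tau-1)}$.

Second, the graphs with $0<Y_i\le(1-1/k)b$ contribute $o_P(1)$. Lemma B.1(b) covers $Y_i\le t_n/2$. For $t_n/2<y\le(1-1/k)b$, we have $y/\Phi(y)\le(1-1/k)b/u$. This is immediate if $\Phi(y)=u$, and follows from Lemma C.1 if $\Phi(y)<u$. Hence
$$\theta y\le\big(1-(1-o(1))/k\big)\Phi(y)\log m.$$
As $\Phi(y)\asymp k$, (B.1) and (B.5) bound the expected contribution of each of these $m^{o(1)}$ values by $m^{-\Omega(1)}$.

Third, by Lemma 3.2(a), the number of graphs with $\mathcal C(G_i)\cong K_{1,k}$ converges in law to $R$. Their isolated counts are conditionally independent and converge to Poisson$(\mu)$ variables. Their contribution converges in law to $\zeta S$, where $S=\sum_{i\le R}e^{\tau\xi_i}$.

Therefore, for all but countably many $\zeta$,
$$\mathbb P\Big(\frac nbe^{b\hat\lambda_n}\ge\frac1\zeta\Big)=\mathbb P(\Psi_n(\theta)\ge0)+o(1)\to\mathbb P\Big(\frac Sa\ge\frac1\zeta\Big).\qquad∎$$

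## Appendix C. Proof of Theorem 3.1

**Step 1: the order of growth.** Call the stars and odd cycles of (F2) *pieces*. Their total weights $\alpha_j$ sum to $\alpha$. No edge of $H$ joins two leaves of a star piece with at least two edges, since such an edge would give a lighter cover.

Let $F$ be a graph with degrees $d(\cdot)$, and put $D=2e(F)$. The number of embeddings of piece $j$ into $F$ that send a given vertex to $y$ is at most
$$d(y)D^{\alpha_j-1}. \tag{C.1}$$
For a star, choose its edges one at a time. For a cycle of length $2l+1$, covering the other vertices by a matching gives the bound $D^l$. Choosing the two neighbours of $y$ first gives $d(y)^2D^{l-1}$. Then (C.1) is the geometric mean of these two bounds.

Summing over $y$, piece $j$ has at most $D^{\alpha_j}$ embeddings, and $H$ has at most $D^\alpha$. By Lemma 3.1(b), $M(u)=O(u^\alpha)$.

Conversely, take an optimal fractional independent set $(a_i)$ and blow up vertex $i$ of $H$ into $\lceil L^{a_i}\rceil$ vertices. The resulting graph has $O(L)$ edges and at least $L^\alpha$ copies of $H$, of which $O(L)$ are isolated. Hence $M(u)=\Omega(u^\alpha)$.

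**Step 2: three degree scales.** Let $F$ be a cluster and fix an integer $I\ge2$. Given $\eta\in(0,1)$, call a vertex

- *low* if $d\le\eta^2\sqrt D$;
- *middle* if $\eta\sqrt D<d<\eta^{-1}\sqrt D$;
- *high* if $d\ge\eta^{-2}\sqrt D$;
- *exceptional* otherwise.

The exceptional sets for $\eta=I^{-2^i}$, $0\le i<I$, are disjoint. Fix one of these values of $\eta$ for which the exceptional vertices have total degree at most $D/I$.

At most $\eta^2\sqrt D$ vertices are high, and at most $\sqrt D/\eta$ are middle or high. Call low–low and low–middle edges *light*. The degrees of their endpoints have product at most $\eta D$. Call high–high and high–middle edges *heavy*. There are at most $\eta D$ of them.

A set of embeddings is *negligible* if its size is at most $(\varepsilon_I+o(1))D^\alpha$. Here $\varepsilon_I\to0$ as $I\to\infty$, and $o(1)$ refers to $D\to\infty$ with $I$ fixed. The embeddings of $H$ with any of the following properties are negligible. In items 2–4 we count embeddings of one piece and use Step 1 for the others.

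1. *An exceptional vertex is used.* By (C.1), there are at most $vD^\alpha/I$ of these.
2. *A star piece with $l$ edges uses a heavy edge.* That piece has $O(\eta D^l)$ such embeddings.
3. *A star piece with $l\ge2$ edges has a centre that is not high.* That piece has at most $D(\eta^{-2}\sqrt D)^{l-1}=o(D^l)$ such embeddings.
4. *A cycle piece uses a low or high vertex.* Sum $d(y)^2D^{l-1}$ over low vertices and $D^l$ over high vertices to get $O(\eta^2D^{l+1/2})$.
5. *An edge joining two different pieces is sent to a light edge.* By (C.1), the count is $O\big(\sum_{yy'\text{ light}}d(y)d(y')D^{\alpha-2}\big)=O(\eta D^\alpha)$.

Call the remaining embeddings *good*. In a good embedding, cycle pieces use only middle vertices. Stars with at least two edges have a high centre and low leaves. Single-edge pieces avoid heavy edges, and they are the only edges of $H$ that can be sent to light edges.

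**Step 3: enlarging the cluster.** Let $L=s^2$ with $s$ an integer. We construct a graph $F_L$. Delete the exceptional vertices of $F$. Replace each low vertex by a copy of $[s]^2$, each middle vertex by a copy of $[s]$, and each high vertex by one point. Lift the edges as follows:

- over a low–low edge, join equal labels;
- over a low–middle edge, join $(i,i')$ to $i$;
- over any other edge, insert the complete bipartite graph.

Every edge has at most $L$ lifts, and every remaining edge that is not heavy has exactly $L$.

A good embedding has $L^\alpha$ lifts. Indeed, piece $j$ can be lifted in $L^{\alpha_j}$ ways, and the other edges of $H$ impose no restriction because their images are not light.

To bound the cost, partition the edges of $F_L$ into $L$ classes indexed by $[s]^2$. Put an edge with a low endpoint in the class given by that endpoint's label. Distribute the other edges so that each class contains at most one lift of each edge of $F$.

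Let $Q\subseteq F_L$. Let $Q_\sigma\subseteq F$ be the graph formed by the projections of the edges of $Q$ in class $\sigma$. Then $e(Q)=\sum_\sigma e(Q_\sigma)$. Counting only low vertices gives $v(Q)\ge\sum_\sigma(v(Q_\sigma)-\sqrt D/\eta)$. By Lemma 3.1(a),
$$\gamma(Q)\le L\big(\gamma(F)+\sqrt D/\eta\big).$$

Apply this to $Q=\mathcal C(F_L)$, which contains all but at most $LD$ of the copies of $H$ in $F_L$. Let $s\to\infty$. Since $M$ is monotone and consecutive squares have ratio tending to one,
$$\liminf_{u\to\infty}\frac{M(u)}{u^\alpha}\ge\frac{N(F)-(\varepsilon_I+o(1))D^\alpha}{(\gamma(F)+\sqrt D/\eta)^\alpha}.$$
Now let $F$ run through extremal clusters along which $M(u)/u^\alpha$ tends to its upper limit. Use $D\le4q^2\gamma(F)$, and finally let $I\to\infty$. This proves that $\kappa$ exists.

**Step 4: regular motifs.** Let $H$ be $\Delta$-regular. Then $\Delta\ge2$, $\alpha=v/2=q/\Delta$, and
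$$\Delta\gamma(F)=\sum_y(d(y)-\Delta).$$
Every summand is nonnegative when $F$ is a cluster. Large cliques give $\kappa\ge\Delta^{v/2}/|\mathrm{Aut}(H)|$.

For the upper bound, use the classes of Step 2. By (F3), the number of embeddings sending a given edge of $H$ to $(y,y')$ is at most
$$(d(y)d(y'))^{(\Delta-1)/\Delta}D^{(q-2\Delta+1)/\Delta};$$
compare [16]. For a light edge this is at most $\eta^{1/2}D^{\alpha-1}$. Again by (F3), at most $(2\eta)^{1/\Delta}D^\alpha$ embeddings send a given edge to a heavy edge. So, outside a negligible set, embeddings use only middle–middle and low–high edges. Since $H$ is connected, each uses only one of these two kinds.

By Step 1, the first kind number at most $D_1^{v/2}$, where $D_1$ is the total degree of the middle vertices.

The second kind exist only if $H$ is bipartite. Each side then has $v/2\ge\Delta$ vertices. For high vertices $z_1,\dots,z_\Delta$, let $f(z_1,\dots,z_\Delta)$ be their number of common low neighbours if they are distinct, and zero otherwise. By (F3), the second kind number at most $2\|f\|_\Delta^{v/2}$, the factor $2$ accounting for the choice of the low side.

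Let $d'(y)$ be the number of high neighbours of $y$. For integers $d'\ge\Delta$, the falling factorial satisfies
$$2(d')_\Delta\le(d')^{\Delta-1}\cdot2(d'-\Delta+1)\le(2d'-\Delta)^\Delta.$$
It vanishes for $0\le d'<\Delta$. Minkowski's inequality therefore gives
$$2^{2/v}\|f\|_\Delta\le\sum_{y\text{ low}}\big(2(d'(y))_\Delta\big)^{1/\Delta}\le\sum_{y\text{ low}}\big(d'(y)+d(y)-\Delta\big)=:D_2.$$
The sum of $d'(y)$ over low vertices is at most the total degree of the high vertices. Hence $D_1+D_2\le\Delta\gamma(F)+\Delta\sqrt D/\eta$.

Outside a negligible set, there are thus at most
$$D_1^{v/2}+D_2^{v/2}\le\big(\Delta\gamma(F)+\Delta\sqrt D/\eta\big)^{v/2}$$
embeddings. Letting $D\to\infty$ and then $I\to\infty$ gives the matching upper bound.

**Step 5: stars.** The value $\kappa=q^q/q!$ follows from the next lemma, which completes the proof of Theorem 3.1.

**Lemma C.1.** *Let $H=K_{1,q}$ and $k>q\ge2$. Put $u=k/q-1$ and $b=\binom kq$. Then $M(u)=b$. If $q\ge3$ and $k$ is large, every cluster $F\not\cong K_{1,k}$ with $\gamma(F)\le u$ satisfies*
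$$N(F)/\gamma(F)\le(1-1/k)\,b/u.$$

*Proof.* Here $\gamma(F)=e(F)/q+e(F)-v(F)$. A component of cost $i/q$ therefore has at most $q+i$ edges, and at most $g(i)=\binom{q+i}q$ copies of $H$. The ratio $g(i)/i$ is nondecreasing for $i\ge1$.

Put $j=k-q$. Summing over components gives $M(u)\le g(j)=b$, with equality for $K_{1,k}$.

Now let $q\ge3$. If every component of $F$ has cost at most $(j-1)/q$, then
$$\frac{N(F)}{\gamma(F)}\le\frac{q\,g(j-1)}{j-1}=\frac{j^2}{(j-1)k}\cdot\frac bu=\Big(1-\frac{q-1+o(1)}k\Big)\frac bu.$$
Otherwise $F$ is connected, has cost $u$, and has at most $k$ edges. Since $F\not\cong K_{1,k}$, its maximum degree is at most $k-1$. Counting copies through each pair of edges gives $\binom q2N(F)\le\binom k2\binom{k-3}{q-2}$. Hence $N(F)\le\frac{k-q}{k-2}\,b\le(1-1/k)b$. ∎

## Appendix D. Proof of technical lemmas

**Proof of Lemma 3.1.** For a graph $Q$ and a copy $H'$ of $H$, we have $\gamma(H')=0$, and so
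$$\gamma(Q\cup H')-\gamma(Q)=-\gamma(Q\cap H').$$
This increment is zero if $H'$ is vertex-disjoint from $Q$ or contained in $Q$. Otherwise it lies in $[1/q,v]$, by strict balance. Adding all copies of $H$ in $F$ to $Q$ proves (a).

Next, build $F$ one component at a time. Start each component with one copy. Then repeatedly add a copy that meets the current part of the component without being contained in it. Each component needs at least one such additional step.

If there are $l$ additional steps in total, then $\gamma(F)\ge l/q$ and $e(F)\le2lq$. This proves (b). Stopping as soon as the cost reaches $u$ proves (c). ∎

**Proof of Lemma 3.2.** *(a)* The complete graph $K_m$ contains $(1+o(1))m^{v(F)}/|\mathrm{Aut}(F)|$ copies $F_0$ of $F$. The events $\{\mathcal C(G)=F_0\}$ are disjoint. Fix $F_0$ and condition on $F_0\subseteq G$, an event of probability $p^{e(F)}$.

Suppose that a copy of $H$ meets $F_0$ but is not contained in it. Their intersection $J$ is a proper subgraph of $H$ with at least one vertex, so $\gamma(J)\le-1/q$. The conditional expected number of such copies is
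$$O\Big(\sum_Jv(F)^{v(J)}m^{v-v(J)}p^{q-e(J)}\Big)=O(L_m^vm^{-1/q})=o(1).$$
The expected number of pairs of distinct intersecting copies in $G-V(F_0)$ is $O(m^{-1/q})$.

When neither configuration occurs, $\mathcal C(G)=F_0$ and $Z=N(G-V(F_0))$. The latter count converges in law to $Z_\mu$ by (F1), since $v(F_0)=o(m)$.

Moreover, if $\mathcal C(G)=F_0$ and $Z=z$, then $G-V(F_0)$ contains $z$ vertex-disjoint copies of $H$. This has probability at most $\mu^z/z!$. Summing over $F_0$ proves (a).

*(b)* On the event in question, Lemma 3.1 provides a cluster in $G$ with cost in $[u,u+v)$. It has $O(u)$ edges and vertices. There are $e^{O(u\log(u+2))}$ isomorphism types of such graphs, and each has $\pi_F\le e^{O(u)}m^{-u}$. A union bound proves (b).

*(c)* The event $Y\ge y$ implies $\gamma(\mathcal C(G))\ge\Phi(y)$, so (b) gives the upper bound. For the lower bound, let $F$ attain $\Phi(y)$. It has $O(\Phi(y))\le m^{o(1)}$ edges, by Lemma 3.1(b) and Theorem 3.1. Part (a) and the bound $|\mathrm{Aut}(F)|\le v(F)!$ give
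$$\mathbb P(Y\ge y)\ge\tfrac12\pi_F\ge m^{-\Phi(y)}e^{-O(\Phi(y)\log(\Phi(y)+2))}.\qquad∎$$
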